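# Minimax Optimality of Fast Distributed Principal Component Analysis with Few and Noisy Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

When data are held by sites that cannot pool their records, principal component analysis (PCA) has to work from summaries. The FADI method of Shen, Lu and Lin sketches the $d\times d$ sample covariance matrix with $L$ Gaussian test matrices of width $p$ and averages the resulting eigenspace estimates. Their main theorem gives the full sample error rate when $Lp\gtrsim d$, provided that the sample size $n$ is so large that each sketch is accurate on its own. In this paper, we remove both restrictions. For a sub-Gaussian spiked model with $K$ spikes and signal-to-noise ratio $\theta$, we show that FADI with $p\asymp K$ has mean squared error at most of order
$$K\Big(\frac{d}{n\theta}+\frac{d}{n\theta^2}+\frac{d^2}{nLp\,\theta^2}\Big),$$
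up to a term exponentially small in $n$. This holds for all $L$ and all $n\gtrsim K$, including $d>n$. We prove a matching lower bound for every estimator and every non-adaptive test matrix. Hence a total width of order $d/(1+\theta)$ is necessary and sufficient for the full sample rate. For wide sketches we find a sharp sample size threshold. Below it FADI can fail completely. Above it, for Gaussian data and many sketches of total width $o(\min(n,d))$, FADI attains the exact minimax constant.

**Keyword:** Distributed computing; Federated learning; Minimax lower bounds; PCA; Random matrices; Random sketches.

# 1 Introduction

PCA is a standard tool for adjusting genetic association studies for ancestry (Price et al., 2006). In such studies the dimension $d$ and the sample size $n$ are both large, and the records are spread over institutions that may not exchange them. Linear sketches of the sample covariance matrix suit this setting. Each site computes its own sketch, and the sketches add up to that of the pooled sample however the data are split.

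Two lines of work address the computational problem. Fast PCA algorithms compress the matrix by random projection (Halko et al., 2011; Epperly and Webber, 2026). Chen et al. (2016) averaged the projection matrices of repeated sketches and proved consistency as the number of sketches grows. Zhang and Tang (2022) determined how many power iterations are needed under a signal-plus-noise model, but with federated data each iteration costs another round of communication. Yang et al. (2020) analyzed sketches that compress the samples instead of the variables. Distributed PCA algorithms instead combine eigenspaces estimated at each site (Fan et al., 2019), so their guarantees depend on the local sample sizes. The recent FedFask method combines sketching with Procrustes alignment.

The closest work is the FADI method of Shen, Lu and Lin, whose paper we refer to as SLL. Let $r$ be the effective rank and $\tau$ the condition number, both defined in Section 2. Theorem 4.3 of SLL states that if
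$$n\ge C(dr/p)\,\tau^2\log^2(n/r),\tag{1}$$
then the root mean squared error of FADI is at most of order
$$\tau\sqrt{\frac{Kr}{n}}+\tau\sqrt{\frac{Kdr}{npL}}.\tag{2}$$
A later version (Shen et al., 2023) treats further models and derives limit distributions for $Lp\gg d$ and $Lp\ll d$. Its stated requirement for the full sample rate is again $Lp\ge d$.

These results leave three questions open. First, when $Lp\ge d$ the sketches together are as large as the covariance matrix, so it is unclear whether FADI can compress anything without losing accuracy. Second, for spikes of constant size and $p\asymp K\asymp1$, condition (1) asks for $n\gtrsim d^2\log^2d$, whereas traditional PCA needs only $n\gg d$. Third, without a lower bound one cannot tell whether other test matrices or other weights would do better. The case $d>n$ and the choice of weights are both posed as open problems by SLL.

In this paper, we answer these questions for the unmodified algorithm. We show that the second term of (2) can be reduced by a factor of at least $\sqrt{1+\theta}$, that (1) can be dropped, and that the resulting rate is minimax optimal.

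Section 2 gives the setting and the main ideas, and Section 3 recalls the algorithm. Section 4 states the upper bound, the lower bound, the exact constant and the threshold for wide sketches. Section 5 treats heterogeneous and dependent data, and Section 6 concludes. The proofs are in the Supplementary Materials.

# 2 Eigenspace Estimation from Sketches in the Spiked Model

## 2.1 The Problem Setting

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with mean zero and covariance matrix $\Sigma$. Write $X$ for the $n\times d$ data matrix and $\widehat\Sigma=X^\top X/n$. In the spiked model (Johnstone, 2001), the eigenvalues of $\Sigma$ are
$$\lambda_1\ge\dots\ge\lambda_K>\lambda_{K+1}=\dots=\lambda_d=\sigma^2>0 .$$
The target is the span of the $K$ leading eigenvectors $V\in\mathbb R^{d\times K}$, where $K$ is known. The loss is $\rho(U,V)=\|UU^\top-VV^\top\|_{\rm F}$, so that $\rho^2\le2K$. We write $\|\cdot\|$ for the operator norm and $\sigma_k(\cdot)$ for the $k$-th singular value. The constants $c,C$ may change from line to line.

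Let $\Delta=\lambda_K-\sigma^2$, $\tau=\lambda_1/\Delta$ and $r=\operatorname{tr}(\Sigma)/\lambda_1$. Our bounds do not involve $\lambda_1$. They are expressed through
$$\theta=\frac{\Delta}{\sigma^2},\qquad r_0=\frac{d}{1+\theta},\qquad \varepsilon_0=\frac{d}{n\theta}+\frac{d}{n\theta^2},\qquad \varepsilon(s)=\varepsilon_0+\frac{d^2}{ns\theta^2}=\varepsilon_0\Big(1+\frac{r_0}{s}\Big).$$
Here $K\varepsilon_0$ is the full sample minimax rate (Cai et al., 2013). Note that $r_0\le r\lambda_1/\lambda_K$, so $r_0$ is at most of the order of the effective rank when the spikes are comparable.

## 2.2 Overview and Intuition

The improvement has two sources. First, for strong spikes the largest part of $\widehat\Sigma-\Sigma$ has rank $O(K)$. This part moves the leading eigenspace, but it does not disturb a sketch. Only the remainder does, and its squared Frobenius norm is of order $\sigma^4d^2/n$ however strong the spikes are.

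Second, a sketch need not be accurate to be useful. If its estimate has mean squared overlap $\gamma$ with a leading eigenvector, then the average of $L$ estimates fluctuates in that direction by only $\sqrt{\gamma/L}$. The relative error is $1/\sqrt{L\gamma}$ even when $\gamma$ is tiny. We bound $\gamma$ from below by a determinant inequality that does not require the perturbation to be small.

| | Theorem 4.3 of SLL | This paper |
|---|---|---|
| Sample size required by the theorem | $n\gtrsim (d^2/\theta)\log^2(n/r)$ | $n\gtrsim1$ |
| Mean squared error | $\frac{d}{n\theta}\big(1+\frac{d}{Lp}\big)$ | $\frac{d}{n\theta}\big(1+\frac{d}{\theta Lp}\big)$ |
| Width $Lp$ for the full sample rate | $d$ | $d/\theta$ |
| Lower bound | none | matching |

Table 1: Guarantees for FADI when $p\asymp K\asymp1$, $\lambda_1\asymp\lambda_K$ and $1\le\theta\le d$.

# 3 The FADI Algorithm

Fix $K'$ with $K<K'\le d$. The algorithm of SLL has four steps.

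1. Let $\widehat\sigma^2$ be the smallest eigenvalue of the leading $K'\times K'$ block of $\widehat\Sigma$, and let $A=\widehat\Sigma-\widehat\sigma^2I$.
2. Draw independent standard Gaussian matrices $\Omega^{(\ell)}\in\mathbb R^{d\times p}$ for $\ell\le L$. Form $Y^{(\ell)}=A\Omega^{(\ell)}$ by adding the contributions of the sites.
3. Let $P_\ell$ be the projection onto the $K$ leading left singular vectors of $Y^{(\ell)}$.
4. Output the $K$ leading eigenvectors $\widetilde V$ of $\widetilde\Sigma=L^{-1}\sum_\ell P_\ell$.

Ties are broken uniformly at random. A site with $n_j$ samples spends $O(n_jdLp)$ operations and sends $O(dLp)$ numbers, so the total width $Lp$ measures both costs. As in SLL, we assume throughout that $p\ge\max(2K,K+7)$.

# 4 Theoretical Bounds on Error Rates

We use the same distributional assumption as SLL.

**Assumption 4.1.** *There is a constant $C_0$ such that $(\mathbb E|u^\top X_i|^q)^{1/q}\le C_0\sqrt{q\,u^\top\Sigma u}$ for all $u\in\mathbb R^d$ and $q\ge1$.*

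The first result controls the error due to sketching for an arbitrary fixed matrix. We write $\mathbb E_\Omega$ for expectation over the test matrices.

**Lemma 4.2.** *Apply Steps 2–4 to a fixed $d\times d$ matrix $A$ with singular values $a_1\ge\dots\ge a_d$ and $K$ leading left singular vectors $\widehat V$. Put $b=a_{K+1}$ and $T=\sum_{i>K}a_i^2$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) If $a_K>0$, then*
$$\mathbb E_\Omega\,\rho^2(\widetilde V,\widehat V)\le\frac{C\kappa}{a_K^2}\Big(b^2+\frac{T}{Lp}\Big)$$
*with $\kappa=p$. If in addition $b^2T\le cp\,a_K^4$, the bound holds with $\kappa=K$.*

*(ii) Suppose that $A=M+E$, where $M$ has rank $K$ and its column space has orthonormal basis $V_M$. Then (i) holds with $(\widehat V,a_K,b,T)$ replaced by $(V_M,\sigma_K(M),\|E\|,\|E\|_{\rm F}^2)$.*

To state the main theorem, define
$$\Psi=\frac{p\,n^3\theta^4}{d^3(n+d)} .$$

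**Theorem 4.3.** *Under Assumption 4.1 there are constants $c,C>0$, depending only on $C_0$, such that for all $n\ge CK$ and $L\ge1$,*
$$\mathbb E\rho^2(\widetilde V,V)\le C\kappa\Big(\frac{d}{n\theta}+\frac{d}{n\theta^2}+\frac{d^2}{nLp\,\theta^2}\Big)+CKe^{-cn}\tag{3}$$
*with $\kappa=p$. If $\Psi\ge C$, then (3) holds with $\kappa=K$.*

**Remark 4.1.** For $p\asymp K$, the choice recommended by SLL, the bound is $O(K\varepsilon(Lp)+Ke^{-cn})$ with no condition linking $n$ to $d$. The full sample rate is reached once $Lp\gtrsim r_0$. For example, if $\theta\asymp\sqrt d$ and $K$ is fixed, then $Lp\asymp\sqrt d$ and $n\gg\sqrt d$ give consistency at the optimal rate. In the same example, (1) and (2) need $Lp\asymp d$ and $n\gtrsim d^{3/2}\log^2d$. The last term of (3) is negligible unless $\theta$ is exponential in $n$. It cannot be omitted, since Assumption 4.1 allows $\mathbb P(X_i=0)=1/2$.

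**Remark 4.2.** Theorem 4.3 contains the theorem of SLL for every $p\le d$, with the logarithm in (1) understood to be at least one. Indeed, $\tau^2r\ge\max(n\varepsilon_0,K)$, so (1) gives $n\ge CK$ and $\varepsilon_0\le p/(Cd)$. Then $\Psi\ge p/(d\varepsilon_0^2)\ge C^2$. Moreover, $Kd^2/(nLp\theta^2)$ is smaller than the square of the second term of (2) by a factor of at least $1+\theta$.

The next theorem shows that no other test matrix or aggregation rule improves this rate.

**Theorem 4.4.** *Let $X_i\sim N(0,\sigma^2(I+\theta VV^\top))$ with $\sigma^2,\theta$ known and $d\ge4K$. Suppose that an estimator $\check V$ with $K$ orthonormal columns depends on the data only through*

*(i) $\widehat\Sigma\Omega$, for some $\Omega\in\mathbb R^{d\times s}$; or*

*(ii) $ds$ arbitrary linear functionals of $\widehat\Sigma$, in which case we assume $n\ge3d$.*

*The test matrix, the functionals and the estimator may be randomized independently of the data. Then, for an absolute constant $c>0$,*
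$$\sup_V\mathbb E\rho^2(\check V,V)\ge cK\min\{1,\varepsilon(s)\}.$$

FADI is of type (i) with $s=Lp+K'$. For $p\asymp K\asymp K'$ it is therefore minimax rate optimal for all $n\gtrsim K$ and all $L$, apart from the exponential term. With many wide sketches, the constants match as well.

**Theorem 4.5.** *Let the data be Gaussian, let $K$ be fixed and let $K'=K+1$. Consider a sequence of problems with*
$$L,\,p,\,\Psi\to\infty,\qquad Lp=o(\min(n,d)),\qquad\varepsilon(Lp)\to0,\qquad\log(1+\theta)=o(n).$$
*Then $\mathbb E\rho^2(\widetilde V,V)\le(2+o(1))K\varepsilon(Lp)$, uniformly over spiked covariance matrices with $\Delta/\sigma^2=\theta$. Conversely, every estimator in Theorem 4.4(i) with $s=Lp+K'$ satisfies $\sup_V\mathbb E\rho^2(\check V,V)\ge(2-o(1))K\varepsilon(Lp)$.*

In this regime no reweighting of the $P_\ell$ can lower even the leading constant of the maximal risk. Finally, the condition on $\Psi$ for wide sketches is sharp.

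**Proposition 4.6.** *Let the data be Gaussian with $K=1$ and $\theta=1$. Suppose that $n/d\to\infty$, $p\to\infty$ and $\Psi\to0$. Then $L$ can be chosen so that $\varepsilon(Lp)\to0$ while $\mathbb E\rho^2(\widetilde V,V)\to2$, the largest possible value.*

For $\theta=1$ the threshold is thus $n\asymp d^{3/2}/\sqrt p$, in place of the $d^2/p$ in (1). It is a transition of the type found by Baik et al. (2005), occurring inside each sketch. Theorem 4.3 gives a remedy at no cost in communication: cut each wide sketch into blocks of width $O(K)$ before Step 3.

# 5 Generalization to Heterogeneous and Dependent Data

Lemma 4.2 makes no assumption on the noise. Taking expectations in part (ii), and using $\rho^2\le 2K$ on the exceptional event, gives the following result.

**Theorem 5.1.** *Apply Steps 2–4 to $M+E$, where $M$ is fixed with rank $K$ and $E$ is any random matrix independent of the test matrices. Put $\mathcal R=\{\mathbb E\|E\|^2+\mathbb E\|E\|_{\rm F}^2/(Lp)\}/\sigma_K^2(M)$. Then*
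$$\mathbb E\rho^2(\widetilde V,V_M)\le C\min\Big\{p\mathcal R,\ K\mathcal R+K\,\mathbb P\big(\|E\|^2\|E\|_{\rm F}^2>cp\,\sigma_K^4(M)\big)\Big\}.$$

In the heterogeneous model $\Sigma=M+D$ with $D$ diagonal, take $E=\widehat\Sigma-\Sigma+D$ and use $\|E\|_{\rm F}^2\le d\|E\|^2$. For $p\asymp K$ this yields the first bound in Theorem 5.2 of SLL without its signal-to-noise condition.

# 6 Discussions

We have determined the minimax rate for estimating a spiked eigenspace from a non-adaptive sketch of the pooled covariance matrix, and shown that FADI attains it. The width needed is governed by $r_0$, and individual sketches need not be accurate.

The lower bound does not cover several adaptive rounds or nonlinear site-level summaries, which can need less communication. We have not analyzed the power method variant of Step 4 or the estimation of $K$. It remains open whether Theorem 4.4(ii) holds for $n<3d$, and what the exact constant is when $Lp\asymp d$.

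# References

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33:1643–1697.

Cai, T. T., Ma, Z., and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.*, 41:3074–3110.

Chen, T.-L., Chang, D. D., Huang, S.-Y., Chen, H., Lin, C., and Wang, W. (2016). Integrating multiple random sketches for singular value decomposition. arXiv:1608.08285.

Dereziński, M. and Rebrova, E. (2022). Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

Epperly, E. N. and Webber, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.*, 47:3009–3031.

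FedFask: fast sketching distributed PCA for large-scale federated data. PubMed 41336158.

Halko, N., Martinsson, P. G., and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53:217–288.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.*, 29:295–327.

Price, A. L., et al. (2006). Principal components analysis corrects for stratification in genome-wide association studies. *Nature Genetics*, 38:904–909.

Shen, S., Lu, J., and Lin, X. (SLL). Fast distributed principal component analysis of large-scale federated data. Manuscript.

Shen, S., Lu, J., and Lin, X. (2023). arXiv:2306.06857. Published as: Dimension reduction for large-scale federated data: statistical rate and asymptotic inference. *J. Amer. Statist. Assoc.* (2025), doi:10.1080/01621459.2025.2537453.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

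Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

Yang, F., Liu, S., Dobriban, E., and Woodruff, D. P. (2020). How to reduce dimension with PCA and random projections? arXiv:2005.00511.

Zhang, Y. and Tang, M. (2022). Perturbation analysis of randomized SVD and its applications to high-dimensional statistics. arXiv:2203.10262.

---

# Supplementary Materials

Sections A–E prove the results of Section 4 in order. We take $\sigma^2=1$ without loss of generality and put $\beta=\theta/(1+\theta)$.

We use four standard facts. In the first three, $G$ is an $m\times q$ standard Gaussian matrix and $S$ is a fixed matrix.

**(F1)** $(\mathbb E\|SG\|^8)^{1/4}\le C(\|S\|_{\rm F}^2+q\|S\|^2)$. This follows from Propositions 10.1 and 10.3 of Halko et al. (2011).

**(F2)** With probability at least $1-2e^{-x}$,
$$\big\|G^\top S^\top SG-\|S\|_{\rm F}^2I\big\|\le C\big\{\|S\|\|S\|_{\rm F}\sqrt{q+x}+\|S\|^2(q+x)\big\}.$$
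This is Bernstein's inequality on a $1/4$-net (Vershynin, 2012, Proposition 5.16 and Lemmas 5.2 and 5.4).

**(F3)** If $q\ge\max(2m,m+7)$, then $\mathbb E\|G^\dagger\|^4\le Cq^{-2}$. This follows by integrating the tail bound in Proposition 10.4 of Halko et al. (2011).

**(F4)** Let $H$ be the sample second moment matrix of $n$ i.i.d. isotropic sub-Gaussian vectors in $\mathbb R^m$. With probability at least $1-2e^{-x}$, $\|H-I\|\le C\{\sqrt{(m+x)/n}+(m+x)/n\}$, where $C$ depends only on the sub-Gaussian constant (Vershynin, 2012, Theorem 5.39 and Remark 5.40).

# A Proof of Lemma 4.2

By rotational invariance we may take $A=\operatorname{diag}(a_1,\dots,a_d)$ and $\widehat V=(e_1,\dots,e_K)$. One sketch is then $Y=AG$, with rows $a_ig_i^\top$, and we write $P$ for its projection in Step 3. Subscripts 1 and 2 on matrices denote the first $K$ and the last $d-K$ coordinates. Put
$$W=Y^\top Y,\quad W_2=G_2^\top A_2^2G_2,\quad R=W_2-TI,\quad \gamma_k=\mathbb EP_{kk},\quad t_k=\frac{T}{pa_k^2},\quad t=t_K .$$
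Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $W$. Write $\widetilde P=\widetilde V\widetilde V^\top$, $\widehat P=\widehat V\widehat V^\top$ and $\psi_k=\|(I-\widetilde P)e_k\|^2$. In this section $\rho^2$ stands for $\rho^2(\widetilde V,\widehat V)=2\sum_{k\le K}\psi_k$.

## A.1 Control of a Single Sketch

We begin with the pseudo-inverse argument of Halko et al. (2011). For $k\le K$, the vector $YG_1^\dagger e_k$ differs from $a_ke_k$ by at most $\|A_2G_2\|\|G_1^\dagger\|$ in norm. Also $\|(I-P)Y\|=\sigma_{K+1}(Y)\le\|A_2G_2\|$. Hence $a_k\|(I-P)e_k\|\le2\|A_2G_2\|\|G_1^\dagger\|$. By independence, (F1) and (F3),
$$\{\mathbb E(1-P_{kk})^2\}^{1/2}\le C\,\frac{T+pb^2}{pa_k^2}.\tag{S.1}$$
Since $\widetilde P$ is a nearest rank $K$ projection to $\widetilde\Sigma$ in Frobenius norm, convexity gives
$$\rho^2\le4\|\widetilde\Sigma-\widehat P\|_{\rm F}^2\le\frac4L\sum_\ell\|P_\ell-\widehat P\|_{\rm F}^2=8\sum_{k\le K}(1-\widetilde\Sigma_{kk}).\tag{S.2}$$

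Let $C_1$ be a large absolute constant. If $T\le C_1pb^2$, these two bounds give $\mathbb E\rho^2\le CKb^2/a_K^2$, which proves (i). For the rest of the proof of (i) we therefore assume $T>C_1pb^2$. The right side of (S.1) is then at most $C_2t_k$ for an absolute constant $C_2$. Setting
$$\delta=\frac1L+\frac{pb^2}{T},$$
we have to show that $\mathbb E\rho^2\le C\kappa t\delta$.

## A.2 Control of the Average

Let $\nu=\|\widetilde\Sigma_{22}\|$. By interlacing, the $(K+1)$-th eigenvalue of $\widetilde\Sigma$ is at most $\nu$.

By (F2) with $x=T/(C_1b^2)$, we have $\|R\|\le T/2$ outside an event of probability $2e^{-x}$. When $\|R\|\le T/2$, we have $P\preceq YY^\top/\mu_K\preceq2YY^\top/T$. Therefore
$$\nu\le\frac{2}{LT}\big\|A_2[G_2^{(1)},\dots,G_2^{(L)}]\big\|^2+\frac1L\sum_\ell\mathbb I\{\|R^{(\ell)}\|>T/2\}.$$
Using (F1) with $q=Lp$, and $e^{-x/4}\le Cb^2/T$, we obtain
$$(\mathbb E\nu^4)^{1/4}\le C\delta.\tag{S.3}$$

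The nonzero singular values of $Y$ are almost surely distinct. Changing the sign of row $i$ of $G$ changes the sign of $P_{ij}$ for $j\ne i$, so $\mathbb EP$ is diagonal. This is the symmetry argument of Fan et al. (2019) and SLL. Since $\|Pe_k\|^2=P_{kk}$, it follows that
$$\mathbb E\|(\widetilde\Sigma-\gamma_kI)e_k\|^2=\gamma_k(1-\gamma_k)/L .$$
Let $0<\eta<1$. On the event $\nu\le\eta\gamma_k$, all eigenvalues of $\widetilde\Sigma$ on the range of $I-\widetilde P$ are at most $\eta\gamma_k$. Thus $\|(\widetilde\Sigma-\gamma_kI)e_k\|^2\ge(1-\eta)^2\gamma_k^2\psi_k$ on that event, and
$$\mathbb E[\psi_k;\ \nu\le\eta\gamma_k]\le\frac{1-\gamma_k}{(1-\eta)^2L\gamma_k}.\tag{S.4}$$

## A.3 Control of the Weak Directions

Call $k\le K$ *strong* if $C_2t_k\le1/2$, and *weak* otherwise. We claim that
$$\sum_{k\text{ weak}}\gamma_k^{-1}\le C\kappa t.\tag{S.5}$$
The weak indices are $K-J+1,\dots,K$ for some $J$, and we may assume $J\ge1$.

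Fix $k\le K$. Put $y=a_kg_k$ and $W^0=W-yy^\top$, and let $(\mu_i^0,u_i^0)$ be the ordered eigenpairs of $W^0$. They are independent of $g_k$. Also $0<\mu_i^0\le\mu_i$ for $i\le K$, because $A$ has rank greater than $K$.

For the projection onto the whole range of $Y$, the Sherman–Morrison formula expresses the diagonal entries through $W^0$ (Chen et al., 2016; Dereziński and Rebrova, 2022). After truncation to rank $K$ we use determinants instead. If $U$ holds the $K$ leading eigenvectors of $W$, then $P_{kk}=y^\top U(U^\top WU)^{-1}U^\top y$. The matrix determinant lemma and interlacing give
$$(1-P_{kk})\prod_{i\le K}\mu_i=\det(U^\top W^0U)\le\prod_{i\le K}\mu_i^0.\tag{S.6}$$
In the same way, with $U^0=(u_1^0,\dots,u_K^0)$,
$$\prod_{i\le K}\mu_i\ge\det(U^{0\top}WU^0)=(1+\chi)\prod_{i\le K}\mu_i^0,\qquad\chi=\sum_{i\le K}\frac{(y^\top u_i^0)^2}{\mu_i^0}.$$
Together these show that $P_{kk}\ge\chi/(1+\chi)$.

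*The case $\kappa=p$.* Let $k$ be weak, and let $A'$ be $A$ with its strong diagonal entries set to zero. Then $p\|A'\|^2\le2C_2T$ and $\|A'\|_{\rm F}^2\le(1+C_2)T$. Since $\mu_{K-J+1}\le\|A'G\|^2$, (F1) and Markov's inequality give $\mu_{K-J+1}\le CT$ with probability at least $23/24$.

The sum $\sum_{K-J<i\le K}(g_k^\top u_i^0)^2$ is chi-squared with $J$ degrees of freedom. By the Paley–Zygmund inequality it exceeds $J/2$ with probability at least $1/12$. Thus $\chi\ge cJa_k^2/T$ with probability at least $1/24$. As $Ja_k^2/T\le C_2$, we get $\gamma_k\ge cJa_K^2/T$. Summing over the $J$ weak indices gives $\sum\gamma_k^{-1}\le CT/a_K^2=Cpt$.

*The case $\kappa=K$.* The matrix $W^0-W_2$ has rank at most $K-1$, so $\mu_K^0\le T+\|R\|$. By (S.6) and Weyl's inequality, for every $k\le K$,
$$1-P_{kk}\le\frac{\mu_K^0}{\mu_K}\le\frac{T+\|R\|}{T-\|R\|+a_K^2\sigma_K^2(G_1)}\tag{S.7}$$
whenever the last denominator is positive.

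By (F2) and (F3), with probability at least $1/2$ we have both $\sigma_K^2(G_1)\ge c_1p$ and $\|R\|\le Cb\sqrt{pT}$. Put $z=c_1pa_K^2$. If $b^2T\le cpa_K^4$ with $c$ small, then on this event $\|R\|\le z/4$, and so $P_{kk}\ge z/\{2(T+z)\}$. Since $K$ is weak, $z\le CT$. Hence $\gamma_k\ge c/t$ for all $k\le K$, which proves (S.5).

## A.4 Conclusion

We have
$$\mathbb E\rho^2\le\mathbb E[\rho^2;\nu>1/4]+2\sum_{k\text{ strong}}\mathbb E[\psi_k;\nu\le1/4]+2\sum_{k\text{ weak}}\mathbb E\psi_k .$$

- By (S.2), the first term is at most $32\sum_{k\le K}\mathbb E[(1-\widetilde\Sigma_{kk})\nu]$. This is at most $CKt\delta$ by Cauchy–Schwarz, (S.1) and (S.3).
- For strong $k$ we have $1-\gamma_k\le C_2t_k\le1/2$. So (S.4) with $\eta=1/2$ bounds the second term by $CKt/L$.
- For weak $k$, (S.4) and Markov's inequality give $\mathbb E\psi_k\le4/(L\gamma_k)+2\mathbb E\nu/\gamma_k\le C\delta/\gamma_k$. By (S.5), the third term is at most $C\kappa t\delta$.

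This proves (i).

For (ii), the Eckart–Young theorem and Weyl's inequality give the first three of the bounds
$$b\le\|E\|,\quad T\le\|E\|_{\rm F}^2,\quad a_K\ge\sigma_K(M)-\|E\|,\quad\rho^2(\widehat V,V_M)\le\frac{8K\|E\|^2}{\sigma_K^2(M)}.\tag{S.8}$$
The fourth follows from $\|(I-\widehat P)M\|\le b+\|E\|$. If $\|E\|\le\sigma_K(M)/2$, then (ii) follows from (i) and (S.8). Otherwise it follows from $\rho^2\le2K$. $\square$

# B Proof of Theorem 4.3

Since $\rho^2\le2K$, we may assume that $\varepsilon_0$ is below a small constant. Then
$$\omega:=\frac{d(n+d)}{n^2\theta^2}\le\varepsilon_0,\qquad n\beta^2\ge\tfrac14\min(n,d/\varepsilon_0)\ge CK .$$
Let $H=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$, $h=\|H-I\|$ and $\xi=1+(n/d)\min(h,h^2)$. By (F4) and the definition of $\xi$,
$$\mathbb P(\xi>x)\le2e^{-cdx}\quad(x\ge C),\qquad h^2\le\xi^2\theta^2\omega.\tag{S.9}$$
In particular, $\mathbb E\xi^4\le C$.

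Since $K'>K$, there is a unit vector $u\perp V$ supported on the first $K'$ coordinates. Let $H'$ be the compression of $H$ to the span of $V$ and $u$, and let $\mathcal E=\{\|H'-I\|\le\beta/4\}$. By (F4),
$$\mathbb P(\mathcal E^c)\le2e^{-cn\beta^2}\le2e^{-cn}+2e^{-c/\varepsilon_0}.$$
We work on $\mathcal E$. Since $\max(0,1-h)\le\widehat\sigma^2\le u^\top\widehat\Sigma u=u^\top Hu$, we have
$$\widehat\sigma^2\le1+\beta/4,\qquad(1-\widehat\sigma^2)^2\le\min(1,h^2)\le\xi d/n.\tag{S.10}$$

## B.1 Control of the Bias Term

Write matrices in blocks with respect to $V$ and its orthogonal complement, and let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. Then
$$A_{11}=D^{1/2}\Gamma D^{1/2},\qquad A_{21}=H_{21}D^{1/2},\qquad\text{where }\Gamma=H_{11}-\widehat\sigma^2D^{-1}.$$
As $D^{-1}\preceq(1-\beta)I$, we have $\Gamma\succeq(\beta/2)I$, and hence $A_{11}\succeq(\theta/2)I$. Put $B=A_{21}A_{11}^{-1}=H_{21}\Gamma^{-1}D^{-1/2}$. Taking the Schur complement gives
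$$A=\underbrace{\begin{pmatrix}I\\B\end{pmatrix}A_{11}\begin{pmatrix}I&B^\top\end{pmatrix}}_{M}+\begin{pmatrix}0&0\\0&N\end{pmatrix},\qquad N=(H_{22}-I)+(1-\widehat\sigma^2)I-H_{21}\Gamma^{-1}H_{12}.\tag{S.11}$$
The matrix $M$ has rank $K$, and $\sigma_K(M)\ge\lambda_{\min}(A_{11})\ge\theta/2$.

Since $H\succeq0$, we have $\|H_{21}\|^2\le\|H_{11}\|\|H_{22}\|\le2(1+h)$. Also $\|H_{21}\|\le h$. Hence $\|H_{21}\|^2\le4\xi d/n$, and
$$\rho^2(V_M,V)\le2\|B\|_{\rm F}^2\le\frac{2\|\Gamma^{-1}\|^2\|H_{21}\|_{\rm F}^2}{1+\theta}\le32K\xi\varepsilon_0.\tag{S.12}$$

## B.2 Control of the Variance Term

We bound the three terms of $N$.

The first has operator norm at most $h$. Because $H_{22}$ has rank at most $n$,
$$\|H_{22}-I\|_{\rm F}^2\le\min(n,d)h^2+(d-n)_+\le3\xi^2d^2/n .$$
The second is controlled by (S.10).

The third has rank at most $K$ and operator norm at most $8\xi d/(n\beta)$. Here $\{d/(n\beta)\}^2\le2\theta^2\omega$, because $d\le n\theta^2$. Its squared Frobenius norm is at most $64\xi^2(d^2/n)K/(n\beta^2)$.

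Altogether,
$$\|N\|^2\le C\xi^2\theta^2\omega,\qquad\|N\|_{\rm F}^2\le C\xi^2d^2/n.\tag{S.13}$$
Apply Lemma 4.2(ii) to (S.11), conditionally on the data, and add (S.12). On $\mathcal E$ this gives
$$\mathbb E_\Omega\,\rho^2(\widetilde V,V)\le C\kappa\,\xi^2\varepsilon(Lp)\tag{S.14}$$
with $\kappa=p$. Taking expectations and adding $2K\mathbb P(\mathcal E^c)$ proves the first claim.

By (S.13), $\|N\|^2\|N\|_{\rm F}^2/(p\theta^4)\le C\xi^4/\Psi$. So (S.14) holds with $\kappa=K$ outside the event $\mathcal B=\mathcal E^c\cup\{\xi^4>c\Psi\}$. Since $\Psi\ge p/(d\varepsilon_0^2)$, we have $d\Psi^{1/4}\ge\varepsilon_0^{-1/2}$. If $\Psi\ge C$, then (S.9) gives
$$\mathbb P(\mathcal B)\le2e^{-cn}+4e^{-c/\sqrt{\varepsilon_0}}.\tag{S.15}$$
The last term is $O(\varepsilon_0)$, which proves the second claim. $\square$

# C Proof of Theorem 4.4

Give $V$ the Haar distribution. It suffices to bound the Bayes risk for each value of the auxiliary randomness, so we treat the sketch and the estimator as deterministic.

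Let $O$ be the observed sketch, $Q=I-\check V\check V^\top$ and $P_\perp=I-VV^\top$. Let $v$ be any column of $V$, and put $\mathcal L=\mathbb E\|Qv\|^2$. The Bayes risk is twice the sum of $\mathcal L$ over the $K$ columns. For a fixed orthogonal projection $\Phi$, define
$$\zeta=\mathbb E[\beta P_\perp X^\top Xv\mid O,V],\qquad\mathcal I(\Phi)=\mathbb E\|\Phi\zeta\|^2 .$$

## C.1 An Information Inequality

We use a van Trees argument with Haar measure, an idea taken from Wahl (2021). The form we need is
$$\operatorname{tr}\Phi-2K\le\sqrt{\mathcal L}\,\big(d+\sqrt{\mathcal I(\Phi)}\big).\tag{S.16}$$

To prove it, let $u$ be a uniform unit vector orthogonal to $V$. Put $v_\varphi=v\cos\varphi+u\sin\varphi$ and $u_\varphi=u\cos\varphi-v\sin\varphi$, and let $V_\varphi$ be $V$ with $v$ replaced by $v_\varphi$. The law of $(V_\varphi,u_\varphi)$ does not depend on $\varphi$. Hence neither does $\mathbb E[u_\varphi^\top\Phi Qv_\varphi]$, where the data are drawn under $V_\varphi$.

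Since $\Sigma^{-1}=I-\beta VV^\top$, the score of the data at $\varphi=0$ is $\beta u^\top X^\top Xv$. Differentiating at $\varphi=0$ gives
$$0=\mathbb E[u^\top\Phi Qu]-\mathbb E[v^\top\Phi Qv]+\mathbb E[(u^\top\Phi Qv)(u^\top\zeta)].$$
As $\mathbb E[uu^\top\mid V,X]=P_\perp/(d-K)$, this reads
$$\mathbb E\operatorname{tr}(P_\perp\Phi Q)=(d-K)\,\mathbb E[v^\top\Phi Qv]-\mathbb E[\zeta^\top\Phi Qv].$$
The left side is at least $\operatorname{tr}\Phi-2K$. Applying Cauchy–Schwarz on the right gives (S.16).

By Jensen's inequality, $\mathcal I(I)\le\beta^2dn(1+\theta)=d^2/\varepsilon_0$. So (S.16) gives $\mathcal L\ge\min(1,\varepsilon_0)/16$. This proves the theorem when $\varepsilon_0\ge1$ or $s\ge r_0/4$. In the remaining case,
$$s\le d/4,\qquad s\le n,\qquad d\le n\theta,\qquad\varepsilon(s)\le2d^2/(ns\theta^2).\tag{S.17}$$

## C.2 Test Matrices

The calculation here needs only $s\le\min(n,d)$. We may assume that $\Omega$ has $s$ orthonormal columns. Put $\alpha=s/d$ and $\Phi=I-\Omega\Omega^\top$.

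Condition on $V$. Let $Z=X\Sigma^{-1/2}$, which is standard Gaussian. Let $\Pi$ project onto the range of $\Sigma^{1/2}\Omega$, let $\Pi_\perp=I-\Pi$, and let $P_Z$ project onto the column space of $Z\Pi$. Then
$$Z^\top Z=Z^\top P_ZZ+\Pi_\perp Z^\top(I-P_Z)Z\Pi_\perp .$$
The sketch $O$ is a function of $\mathcal F=(Z\Pi,P_ZZ)$. Given $\mathcal F$, the last term is Wishart with $n-s$ degrees of freedom and scale $\Pi_\perp$.

For any $u\perp V$, put $\Xi=uv^\top+vu^\top$. Then $\beta u^\top X^\top Xv=\theta(1+\theta)^{-1/2}\langle\Xi,Z^\top Z\rangle/2$, which has mean zero. By the law of total variance,
$$\begin{aligned}\frac{1+\theta}{\theta^2}\,\mathbb E[(u^\top\zeta)^2\mid V]&\le\frac n2\|\Xi\|_{\rm F}^2-\frac{n-s}{2}\|\Pi_\perp\Xi\Pi_\perp\|_{\rm F}^2\\&\le n\|\Pi\Xi\|_{\rm F}^2+s\|u\|^2\\&=n\|\Pi v\|^2\|u\|^2+n\|\Pi u\|^2+s\|u\|^2 .\end{aligned}$$

We sum this over the columns $u$ of $P_\perp\Phi$ and average over $V$, using three bounds.

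- We have $\sum\|u\|^2\le d$.
- Since $\Sigma\succeq I$ and $\Sigma u=u$, we have $\sum\|\Pi u\|^2\le\|\Omega^\top P_\perp\Phi\|_{\rm F}^2\le\|\Omega^\top V\|_{\rm F}^2$. The last quantity has mean $K\alpha$.
- With $S=V^\top\Omega\Omega^\top V$, we have $V^\top\Pi V=(1+\theta)S(I+\theta S)^{-1}$. Exchangeability of the columns and Jensen's inequality give $\mathbb E\|\Pi v\|^2\le\pi$, where $\pi=(1+\theta)\alpha/(1+\theta\alpha)\ge\alpha$.

It follows that
$$\mathcal I(\Phi)\le\frac{\theta^2}{1+\theta}(nd\pi+nK\alpha+sd)\le\frac{d^2}{\varepsilon(s)}\Big(1+\frac sd\Big)\Big(1+\frac Kd+\varepsilon_0+\frac sn\Big).\tag{S.18}$$
The last step uses $\varepsilon(s)\le(1+\alpha)\varepsilon_0/\pi$ and $s/(n\pi)\le d/(n\theta)+s/n$.

In the remaining case (S.17), where also $\varepsilon_0<1$, we get $\operatorname{tr}\Phi-2K\ge d/4$ and $\mathcal I(\Phi)\le Cd^2/\varepsilon(s)$. Now (S.16) proves (i).

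## C.3 General Linear Functionals

We may write $O=(\langle S_i,X^\top X\rangle)_i$ with at most $ds$ orthonormal symmetric matrices $S_i$. Represent $X=\sqrt\theta FV^\top+Z$, where $F\in\mathbb R^{n\times K}$ and $Z\in\mathbb R^{n\times d}$ are independent and standard Gaussian. Let $P_F$ project onto the columns of $F$. Then
$$X^\top X=X^\top P_FX+W,$$
where $W=Z^\top(I-P_F)Z$ is standard Wishart with $k=n-K$ degrees of freedom and is independent of $(F,P_FZ)$.

Fix $V$ and a unit vector $u\perp V$. Along the path $V_\varphi$, the matrix $W$ does not change. The derivative of $X^\top P_FX$ at $\varphi=0$ is $\sqrt\theta(uy^\top+yu^\top)$, where $y=X^\top f$ and $f$ is the column of $F$ corresponding to $v$. To first order, this changes $O$ in the same way as shifting $W$ in the direction
$$U=2\sqrt\theta\sum_i(u^\top S_iy)S_i ,$$
and $U$ is independent of $W$.

The density $g$ of $W$ is proportional to $\det(W)^{(k-d-1)/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone. Since $k\ge\max(2d,d+7)$, its extension by zero is twice continuously differentiable, so integration by parts produces no boundary terms. For smooth compactly supported $\phi$ we obtain
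$$\mathbb E[\phi(O)\,u^\top\zeta\mid V]=\frac{\mathrm d}{\mathrm d\varphi}\mathbb E_{V_\varphi}\phi(O)\Big|_{\varphi=0}=-\mathbb E[\phi(O)\,\partial_U\log g(W)\mid V].$$
For fixed $U$, (F3) gives
$$\mathbb E(\partial_U\log g)^2=-\mathbb E\,\partial_U^2\log g=\frac{k-d-1}{2}\,\mathbb E\operatorname{tr}(W^{-1}UW^{-1}U)\le\frac Cn\|U\|_{\rm F}^2 .$$
Such functions $\phi$ are dense in $L^2$ of the law of $O$. Therefore
$$\mathbb E[(u^\top\zeta)^2\mid V]\le\frac{C\theta}{n}\sum_i\mathbb E[(u^\top S_iy)^2\mid V].$$

Sum over an orthonormal basis of vectors $u\perp V$ and average over $V$. The law of $y$ is rotation invariant, so $\mathbb E\|S_iy\|^2=\mathbb E\|y\|^2/d$. By (S.17),
$$\mathbb E\|y\|^2=\theta n(n+K+1)+nd\le3\theta n^2 .$$
Hence $\mathcal I(I)\le Csn\theta^2\le Cd^2/\varepsilon(s)$, and (S.16) proves (ii). $\square$

# D Proof of Theorem 4.5

Write $\varepsilon=\varepsilon(Lp)$. For $s=Lp+K'$, (S.18) gives $\mathcal I(\Phi)\le(1+o(1))d^2/\varepsilon$, while $\operatorname{tr}\Phi-2K=(1-o(1))d$. By (S.16), $\mathcal L\ge(1-o(1))\varepsilon$. This is the lower bound. We turn to the upper bound.

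## D.1 Reduction to Typical Data

The assumptions give $\omega=o(\varepsilon)$ and $n\beta^2\to\infty$. By (F4) in dimension $K'$, the leading $K'\times K'$ block of $\widehat\Sigma$ lies between $1\pm O_P(n^{-1/2})$ times that of $\Sigma$. The latter block has smallest eigenvalue 1, so $\widehat\sigma^2=1+O_P(n^{-1/2})$.

Hence, if $\eta_n\to0$ slowly enough, the event
$$\mathcal G=\mathcal B^c\cap\{\xi\le C,\ \|H'-I\|\le\eta_n\beta,\ (1-\widehat\sigma^2)^2\le\eta_nd/n\}$$
has probability tending to one. By (S.14) and (S.15), its complement contributes at most
$$CK\varepsilon\,\mathbb E[\xi^2;\mathcal G^c]+2K\mathbb P(\mathcal B)=o(\varepsilon)$$
to the risk. Here $e^{-cn}=o(\varepsilon)$ because $\log(1+\theta)=o(n)$.

On $\mathcal G$ we have $\Gamma\succeq(1-2\eta_n)\beta I$. Thus (S.8) and the bounds of Section B give, uniformly on $\mathcal G$,
$$a_K\ge(1-o(1))\theta,\qquad b^2/a_K^2=o(\varepsilon),\qquad b^2T/(pa_K^4)=o(1),\qquad t/L=O(\varepsilon),$$
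and
$$T\le\|H_{22}-I\|_{\rm F}^2+o(d^2/n),\qquad\rho^2(\widehat V,V)\le\frac{2(1+\theta)}{\theta^2}\|H_{21}\|_{\rm F}^2+o(\varepsilon).\tag{S.19}$$

## D.2 The Variance Term

We claim that, uniformly on $\mathcal G$,
$$\mathbb E_\Omega\,\rho^2(\widetilde V,\widehat V)\le2Kt/L+o(\varepsilon).\tag{S.20}$$
Take any sequence of data sets in $\mathcal G$. After passing to a subsequence, either $t/L=o(\varepsilon)$ or $t/L\asymp\varepsilon$. In the first case (S.20) follows from Lemma 4.2(i).

In the second case $Lpb^2/T\to0$, so Sections A.2 and A.3 apply with $\delta\le2/L$. By (F2), $\|R\|=o_P(\min(T,pa_K^2))$. Also $\sigma_K^2(G_1)=(1+o_P(1))p$. Thus (S.7) shows that, with probability tending to one,
$$1-P_{kk}\le(1+o(1))\frac{t}{1+t},\qquad P_{kk}\ge\frac{1-o(1)}{1+t}.$$
By (S.1), $1-P_{kk}$ has $L^2$ norm at most $Ct/(1+t)$, so the same two bounds hold with $\gamma_k$ in place of $P_{kk}$. In particular, $(1-\gamma_k)/\gamma_k\le(1+o(1))t$.

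Fix $\eta\in(0,1)$ and let $\gamma_*=\min_{k\le K}\gamma_k$. By (S.4), the event $\nu\le\eta\gamma_*$ contributes at most $(2+o(1))Kt/\{(1-\eta)^2L\}$ to the left side of (S.20). By (S.2), (S.3), Cauchy–Schwarz and Markov's inequality, its complement contributes at most
$$\frac{CKt}{1+t}\Big(\frac{\delta}{\eta\gamma_*}\Big)^2\le\frac{CK}{\eta^2}\cdot\frac tL\cdot\frac{1+t}{L}=o(\varepsilon).$$
Letting $\eta\to0$ proves (S.20).

## D.3 Adding the Two Terms

In the coordinates of Section A, changing the sign of every $G_2^{(\ell)}$ shows that $\mathbb E_\Omega\widetilde P-\widehat P$ is block diagonal. Its first block is negative semidefinite and its second is positive semidefinite. The diagonal blocks of $\widehat P-VV^\top$ have the opposite signs. The inner product of these two matrices is therefore nonpositive, and
$$\mathbb E_\Omega\,\rho^2(\widetilde V,V)\le\mathbb E_\Omega\,\rho^2(\widetilde V,\widehat V)+\rho^2(\widehat V,V).$$
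Insert (S.19) and (S.20), and take expectations over the data. For Gaussian data, $\mathbb E\|H_{21}\|_{\rm F}^2\le Kd/n$ and $\mathbb E\|H_{22}-I\|_{\rm F}^2\le d^2/n$. The risk is thus at most
$$2K\varepsilon_0+\frac{2Kd^2}{nLp\theta^2}+o(\varepsilon)=(2+o(1))K\varepsilon.\qquad\square$$

# E Proof of Proposition 4.6

Here $\Psi\sim pn^2/d^3$, so $p=o(d)$ and $d^2/(np)\to\infty$.

With probability tending to one, $\|A-VV^\top\|\le3h\le C\sqrt{d/n}$. Take two orthogonal subspaces of $V^\perp$, each of dimension $\lfloor d/3\rfloor$. The corresponding off-diagonal block of $A$ is $Z_1^\top Z_2/n$, with $Z_1,Z_2$ independent and standard Gaussian. With probability tending to one, its squared Frobenius norm is at least $cd^2/n$ and its squared operator norm is at most $Cd/n$.

The singular values of a block are bounded by those of $A$. We may therefore fix data for which
$$a_1\le2,\qquad b^2\le Cd/n,\qquad cd^2/n\le T\le Cd^2/n,\qquad\rho(\widehat V,V)=o(1).$$
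We use the notation of Section A, and all estimates below are uniform over such data. Let $w_1\ge\dots\ge w_p$ be the eigenvalues of $W_2$, and put $J=\lceil p\Psi^{1/4}+\sqrt p\rceil=o(p)$.

**The top eigenvalues of $W_2$ are spread out.** Let $x$ be the leading unit eigenvector of the upper left $(p-J)\times(p-J)$ block of $W_2$, padded with zeros. Interlacing and $0\preceq w_1I-W_2\preceq2\|R\|I$ give
$$w_1-w_{J+1}\ge x^\top(w_1I-W_2)x\ge\frac{\|(w_1I-W_2)x\|^2}{2\|R\|}.$$
Given the first $p-J$ columns of $G_2$, the last $J$ coordinates of $(w_1I-W_2)x$ are i.i.d. $N(0,\|A_2^2G_2x\|^2)$.

Apply (F2) to $A_2^2$ and to $A_2$, noting that $\|A_2^2\|_{\rm F}^2\ge T^2/d\ge cdb^4$. With probability tending to one, $\|A_2^2G_2x\|^2\ge cd^3/n^2$ and $\|R\|\le C\sqrt p\,d^{3/2}/n$. Hence, with probability tending to one,
$$w_1-w_{J+1}\ge cJ/\sqrt\Psi\ge cp\,\Psi^{-1/4}\ge2a_1^2\|g_1\|^2.\tag{S.21}$$

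**The overlap is small.** Let $z$ be the leading unit eigenvector of $W=W_2+a_1^2g_1g_1^\top$. Use coordinates in the eigenbasis of $W_2$, in which $g_1$ is still standard Gaussian. Then $(\mu_1-w_j)z_j=a_1^2(g_1^\top z)g_{1j}$, and $\mu_1\ge w_1$.

On the event (S.21), this gives $|\sum_{j>J}g_{1j}z_j|\le|g_1^\top z|/2$, and so $(g_1^\top z)^2\le4\sum_{j\le J}g_{1j}^2$. Off that event we use $(g_1^\top z)^2\le\|g_1\|^2$ and Cauchy–Schwarz. Thus $\mathbb E(g_1^\top z)^2=o(p)$.

Now $P_{11}=a_1^2(g_1^\top z)^2/\mu_1$, and $\mathbb P(\mu_1<T/2)\le2e^{-cd}$ by (F2). It follows that $\gamma_1\le\eta_n\,np/d^2$ for a deterministic sequence $\eta_n\to0$.

**Choice of $L$.** Take $L=\lceil\eta_n^{-1/2}d^2/(np)\rceil$. Then $\varepsilon(Lp)\to0$ and $L\gamma_1\to0$. Since $\|\widetilde\Sigma\|\ge1/L$, we have $\widetilde P\preceq L\widetilde\Sigma$, and therefore $\mathbb E_\Omega\widetilde P_{11}\le L\gamma_1\to0$. So $\widetilde V$ is asymptotically orthogonal to $\widehat V$, and hence to $V$. $\square$
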